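# A Square-Root Law for Forecasting Collective Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations are needed to forecast an aggregate outcome of $N$ interacting agents $T$ steps ahead, when each agent follows its own unknown strategy from a known class of dimension $d$. Suppose that the number of actions is fixed, and that we know bounds on how far one decision can move the outcome, valid for all mixtures of strategies in the class. We show that $\tilde O(d\sqrt{NT})$ trajectories then suffice to forecast the outcome to within the scale of the random fluctuations these bounds allow. This is optimal up to logarithms when $T\le N$ and strategies may depend on history. Even for $T=1$, both fitting the agents separately and regressing directly on the outcome can require a number of trajectories nearly linear in $N$.

Our algorithm is a polynomial-time reduction to online regression for a single agent, and the reduction also works without resets. If agents react only to head counts and play every action with probability bounded below, it needs no influence bounds and learns the entire law of the head counts, again with a $\sqrt N$ dependence on population size.

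## 1 Introduction

An observer of a large population usually wants to predict a total, such as a vote share, a market share, or the fraction of people who adopt an innovation. There are two standard approaches, and economists have long compared them [14]. The *indirect* approach fits a model of each individual and simulates the models together. The *direct* approach ignores the individuals and fits the total.

Kearns and Wortman [19] gave a learning-theoretic model of this problem and developed the indirect approach. They proved that if one agent's strategy can be learned from I.I.D. data, then the law of the population's whole trajectory can be learned in polynomial time. The statistical cost of that goal is now understood. For a finite class $\mathcal C$, maximum likelihood needs $O(N\log|\mathcal C|/\epsilon^2)$ trajectories at any horizon [10], and the factor $N$ is necessary even for agents who never interact [4]. Kearns and Wortman also proposed the weaker goal of forecasting one fixed outcome. They showed that the direct approach to it can be computationally hard, and left its further study open.

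We show that the weaker goal is quadratically cheaper, and that neither standard approach achieves the saving. As an example, take $N$ voters whose next choices depend on the current state through arbitrary rules from a class of dimension $d$. The next vote share fluctuates by up to about $1/\sqrt N$, so it is natural to aim for a forecast of that accuracy. Up to logarithms, the worst-case costs are as follows.

| Method | Trajectories |
|---|---|
| Fit each voter separately, by any method, and average | at least $dN$ |
| Use only the observed vote shares | at least $N$, already for $d\le\log_2 N$ |
| Best possible (this paper) | $d\sqrt N$ |

The algorithm keeps one ordinary regression learner per agent but alters the labels. When the population exceeds the forecast, every agent's label is moved in the direction that would have raised the forecast. The move is about $\sqrt N$ times that agent's share of the error. The individual models remain inaccurate, but their errors are forced to cancel in the aggregate.

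The main results are:

- A reduction from forecasting an outcome to single-agent online regression, with or without resets. It assumes known bounds on the influence of single decisions in the models that the learners can output (Theorem 7).
- A reduction that learns the whole law of the head counts, for agents who see only head counts and play every action with probability at least $\eta$. Here the dynamics may be discontinuous and unstable (Theorem 9).
- Lower bounds showing that the square root is optimal (Theorem 12), and that the indirect and direct approaches cannot attain it (Theorems 13 and 14).

Several ingredients have precedents. Targeted and debiased estimators [22, 6] correct a fitted model for the sake of one finite-dimensional parameter. Their extension to function-valued targets [12] pays for the complexity of the target class, which here can be nearly $N$. Value-aware model learning [9, 2] also fits dynamics with an outcome in mind. We use the telescoping sum behind the simulation lemma [17] and temporal-difference learning [20], and our influence bounds resemble those used for large games [18]. Work on autoregressive learning [16, 8] studies the value of intermediate states when one rule is iterated. We know of no earlier general bound of order $\sqrt N$ for $N$ different rules.

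Section 2 defines the model and Section 3 gives examples. Section 4 presents the reduction, and Section 5 applies it to head counts. Section 6 contains the lower bounds and Section 7 concludes. Supporting proofs are in the appendix.

## 2 The Model

### 2.1 Strategies, Trajectories and Outcomes

We follow [19]. There are $N$ agents and $K\ge2$ actions. A trajectory is a sequence $s^0,\dots,s^T$ of states in $[K]^N$. At step $t$, agent $i$ draws its action from a distribution $c_i(x)$, independently of the other agents given the past. The input $x$ is the state $s^{t-1}$. In the episodic model below, it may also be the entire history $s^0,\dots,s^{t-1}$.

The strategy $c_i$ is an unknown member of a known class $\mathcal C_i$. The *dimension* of a class $\mathcal C$ is the maximum, over actions $a$, of the pseudo-dimension of $\{x\mapsto c(x)_a:c\in\mathcal C\}$. We write $e_a$ for the $a$th unit vector and $\|\cdot\|$ for the Euclidean norm.

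An *outcome* is a known function $F$ from trajectories to $[0,1]$. The quantity to be forecast is
$$G(s^0)=\mathrm E[F\mid s^0].$$
For another strategy profile $h=(h_1,\dots,h_N)$, we write $G^h$ for the same expectation computed under $h$.

**Definition 1** *In the* **episodic model**, *the learner sees $m$ independent trajectories with start states drawn from an unknown distribution $P$, and is tested on a fresh $s^0\sim P$. In the* **no-reset model**, *it watches one trajectory for at most $mT$ steps, stops when it chooses, and is tested with $s^0$ equal to the current state. The* **error** *of its forecast $\hat G$ is $\mathrm E|\hat G(s^0)-G(s^0)|$, where the expectation is over all randomness.*

### 2.2 Influence

List the $J=NT$ decisions of a trajectory by time, and by agent within each time step. Call the chosen actions $y_1,\dots,y_J$. Let $V^h(s^0,y_1,\dots,y_j)$ be the expected outcome when the first $j$ decisions are as given and the rest are made according to $h$. Let $\mathcal H_i$ be the set of strategies that we may output as models of agent $i$.

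**Definition 2** *The numbers $\tau_1,\dots,\tau_J$ are* **influence bounds** *if changing $y_j$ alters $V^h(s^0,y_1,\dots,y_j)$ by at most $\tau_j$, for every $h\in\prod_i\mathcal H_i$ and all $s^0,y_1,\dots,y_{j-1}$. We write*
$$I=\sum_j\tau_j,\qquad \sigma=\Big(\sum_j\tau_j^2\Big)^{1/2}.$$

We assume that $\sigma>0$. Under any such profile $h$, the standard deviation of $F$ given $s^0$ is at most $\sigma/2$, with equality for an average of fair coins. We therefore measure forecasts against the scale $\sigma$. By Cauchy–Schwarz,
$$I/\sigma\le\sqrt{NT}.$$

### 2.3 Learning a Single Agent

**Definition 3** *A* **regression learner** *for $\mathcal C_i$ runs for $m$ rounds. In each round it announces some $h\in\mathcal H_i$, receives an input $x$ and a target $z\in[-1,2]^K$, and pays $\|h(x)-z\|^2$. Inputs and targets may be chosen adaptively. It has* **regret** *$\rho$ if its expected total payment exceeds that of each fixed $c\in\mathcal C_i$ by at most $\rho$.*

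The following bounds are standard consequences of exponential weighting [5]. A proof is in Appendix A.1.

**Proposition 4** *There are regression learners with hypotheses in the convex hull of $\mathcal C$ and the following regret, where $d\ge1$ bounds the dimension of $\mathcal C$:*

*(a) $8K\ln|\mathcal C|$ if $\mathcal C$ is finite, in time polynomial in $|\mathcal C|$;*

*(b) $O(K^2d\log(Km|X|))$ if the inputs lie in a finite set $X$;*

*(c) $O(K^2d\log(Km))$ if the inputs are I.I.D. and $m$ extra inputs are supplied in advance.*

## 3 Social Strategy Classes

We describe three settings to which the results apply.

**One-step shares.** Let $T=1$, and let $F$ be the fraction of agents choosing a given action. Then $\tau_j=1/N$ is valid for arbitrary strategies on an arbitrary network. Hence $I=1$ and $\sigma=1/\sqrt N$.

**Networks of bounded influence.** At longer horizons, influence bounds follow from a Dobrushin-type condition. The condition passes from a class to its convex hull.

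**Proposition 5** *Suppose that each $h_i\in\mathcal H_i$ depends only on the current state, and moves by at most $A_{il}$ in total variation when agent $l$ changes its action. Suppose that $\sum_iA_{il}\le\theta$ for all $l$. If $F$ depends only on $s^T$ and changes by at most $1/N$ per agent, then $\theta^{T-t}/N$ is an influence bound for each decision at time $t$.*

**Proof:** We show by backward induction that the expected outcome under $h$ from state $s$ at time $t$ is $(\theta^{T-t}/N)$-Lipschitz in Hamming distance. This holds at $t=T$. If two states differ only at agent $l$, their successors can be coupled to differ in at most $\sum_iA_{il}\le\theta$ places on average, which gives the inductive step. Averaging over the remaining decisions at time $t$ preserves the bound, because their laws depend only on $s^{t-1}$. ■

For fixed $\theta<1$, this gives $I=O(1)$ and $\sigma=\Theta(1/\sqrt N)$ at every horizon.

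**Anonymous crowds.** A strategy is *anonymous* if it depends only on the vector of head counts, which records how many agents currently play each action. It is *$\eta$-noisy* if it always gives every action probability at least $\eta$. The crowd affinity and crowd aversion strategies of [19] are anonymous, as are Granovetter's threshold rules [13]. Each becomes noisy when mixed with a small chance of acting at random. For fixed $K$, Proposition 4(b) gives regret $O(d\log(Nm))$ for every anonymous class of dimension $d$.

## 4 A Reduction to Single-Agent Regression

### 4.1 One Step and Two Actions

We first explain the idea informally, ignoring the restriction on the range of the targets. Agent $i$ plays $y_i\in\{0,1\}$ with mean $p_i$, and its learner predicts $q_i$. The error in the expected head count is $U=\sum_i(p_i-q_i)$. Give learner $i$ the target
$$y_i+\frac1{\sqrt N}\sum_l(y_l-q_l).$$
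Its expected regret in this round is $(p_i-q_i)^2+2(p_i-q_i)U/\sqrt N$. The $N$ learners together therefore incur regret at least $2U^2/\sqrt N$. Their regret over all rounds is at most $N\rho$, so the standardized squared errors $U^2/N$ sum to $O(\rho\sqrt N)$.

A general argument must handle three difficulties: the outcome is nonlinear, later inputs depend on earlier noise, and the targets must stay bounded. We charge each decision only for surprises that occur from that decision onward, and we restart the count whenever the accumulated surprise reaches $\sigma$.

### 4.2 A General Reduction

Consider the following protocol with $m$ rounds. Each round has $J$ decisions in a fixed order. Decision $j$ belongs to agent $i(j)$ and carries a fixed number $\tau_j\ge0$. Define $I$ and $\sigma$ as before.

At the start of round $k$, the learners announce $h_1,\dots,h_N$, and further information such as a start state is revealed. Write $\mathrm E_k$ for expectation given everything up to this point. Before decision $j$, an input $x_j$ and a *score vector* $v_j\in\mathbb R^K$ are determined from the past and from fresh randomness. Any two entries of $v_j$ differ by at most $\tau_j$. The action $y_j$ is then drawn from $p_j=c_{i(j)}(x_j)$. Put
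$$q_j=h_{i(j)}(x_j),\qquad \delta_j=\langle v_j,p_j-q_j\rangle,\qquad D_k=\mathrm E_k\sum_j\delta_j .$$
Thus $D_k$ is the model's bias for the total score. After each round we update the learners as follows.

1. Center the scores by setting $w_j=v_j-\langle v_j,q_j\rangle\mathbf 1$.
2. Scan the decisions in order and divide them into blocks. Close a block as soon as the sum of its values $w_j(y_j)$ has absolute value at least $\sigma$, or when the round ends. Let $R_j$ be the sum of $w_l(y_l)$ over all $l\ge j$ in the block of $j$.
3. For each agent $i$ with $I_i=\sum_{j:i(j)=i}\tau_j>0$, use fresh randomness to select one of its decisions $j$, with probability $\tau_j/I_i$. Give learner $i$ the input $x_j$ and the target
$$z_j=e_{y_j}+\frac{R_j}{3\sigma}\cdot\frac{w_j}{\tau_j}.$$

These targets are legal. Every entry of $w_j$ has absolute value at most $\tau_j\le\sigma$. The total of a block is less than $2\sigma$ in absolute value, and each earlier partial sum is less than $\sigma$. Hence $|R_j|\le3\sigma$ and $z_j\in[-1,2]^K$.

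**Lemma 6** *Let $\phi(u)=\min\{u^2,|u|\}$. If every learner has regret $\rho$, then*
$$\sum_{k=1}^m\mathrm E\,\phi(D_k/\sigma)\le\frac{11\rho I}{\sigma}
\qquad\text{and}\qquad
\sum_{k=1}^m\mathrm E\sum_j\tau_j\|p_j-q_j\|^2\le\rho I .$$

**Proof:** We begin by adding up the regrets. For any target $z$,
$$\|q_j-z\|^2-\|p_j-z\|^2=\|p_j-q_j\|^2+2\langle p_j-q_j,z-p_j\rangle .$$
Take $z=z_j$. The term $\langle p_j-q_j,e_{y_j}-p_j\rangle$ has mean zero, and $\langle p_j-q_j,w_j\rangle=\delta_j$. Average over the selection in step 3, multiply learner $i$'s regret bound against $c_i$ by $I_i$, and sum over $i$. Decisions with $\tau_j=0$ have $\delta_j=0$, so we obtain
$$\sum_k\mathrm E\Big[\sum_j\tau_j\|p_j-q_j\|^2+\frac{2}{3\sigma}\sum_j\delta_jR_j\Big]\le\rho I. \tag{1}$$

Next we bound the second sum from below. Fix a round $k$. Write $j\sim l$ when $j$ and $l$ lie in the same block. For a block $B$, put $\delta(B)=\sum_{j\in B}\delta_j$, and let
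$$Q_k=\mathrm E_k\sum_B\delta(B)^2 .$$
For $j\le l$, both $\delta_j$ and the event $j\sim l$ are determined before $y_l$ is drawn. At that moment $w_l(y_l)$ has conditional mean $\delta_l$. Therefore
$$\mathrm E_k\sum_j\delta_jR_j
=\mathrm E_k\sum_{j\le l,\ j\sim l}\delta_j\delta_l
=\frac12Q_k+\frac12\mathrm E_k\sum_j\delta_j^2\ \ge\ \frac12Q_k .$$
Together with (1), this proves the second claim and gives
$$\sum_k\mathrm E\,Q_k\le3\sigma\rho I. \tag{2}$$

It remains to bound $D_k$ in terms of $Q_k$. Let $\xi_j=w_j(y_j)-\delta_j$, and define $\xi(B)$ by summing over $B$. The $\xi_j$ are martingale differences with conditional variances at most $\tau_j^2/4$. The same conditioning as above removes the cross terms, so
$$\mathrm E_k\sum_B\xi(B)^2=\mathrm E_k\sum_j\xi_j^2\le\sigma^2/4 .$$
Let $\nu$ be the number of blocks. Every block except possibly the last satisfies
$$\sigma^2\le(\delta(B)+\xi(B))^2\le2\delta(B)^2+2\xi(B)^2 .$$
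Hence $\mathrm E_k\nu\le3/2+2Q_k/\sigma^2$. Put $r=Q_k/\sigma^2$. By Cauchy–Schwarz,
$$(D_k/\sigma)^2\le r\,\mathrm E_k\nu\le r(3/2+2r).$$
The right side is at most $3.5r$ when $r\le1$, and at most $3.5r^2$ otherwise. In both cases $\phi(D_k/\sigma)\le3.5r$. The first claim now follows from (2). ■

**Theorem 7** *Suppose that each class $\mathcal C_i$ has a regression learner with regret $\rho$, and that influence bounds are known for the hypotheses of these learners. In both the episodic and the no-reset model, there is an algorithm with error at most*
$$\sqrt{\frac{11\,\sigma I\rho}{m}}+\frac{11\,I\rho}{m}.$$
*For $0<\epsilon\le1$, the error is at most $\epsilon\sigma$ once $m\ge44\rho I/(\sigma\epsilon^2)$, and hence once*
$$m\ge44\,\rho\sqrt{NT}/\epsilon^2 .$$
*At the cost of an additional error $\gamma$, the algorithm uses $\mathrm{poly}(N,T,K,m,1/\gamma)$ operations and calls to $F$, the learners and their hypotheses.*

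**Proof:** Use one trajectory per round. Without resets, use consecutive stretches of $T$ steps. This is allowed because Lemma 6 makes no assumption about start states. If $h$ is the current profile, take the scores
$$v_j(a)=V^h(s^0,y_1,\dots,y_{j-1},a).$$
Then $\langle v_j,q_j\rangle=V^h(s^0,y_1,\dots,y_{j-1})$, so the centered scores telescope:
$$\sum_jw_j(y_j)=F-G^h(s^0).$$
Taking expectations gives $D_k=G(s^0)-G^h(s^0)$.

Choose $k$ uniformly from $[m]$, run the first $k-1$ rounds, and output $G^h$ for the profile announced in round $k$. In either model the error equals $\frac1m\sum_k\mathrm E|D_k|$. Since $|u|\le\sqrt{\phi(u)}+\phi(u)$, the stated bound follows from Lemma 6 and Jensen's inequality.

For the efficient version, estimate each $v_j(a)$ by the mean $u_j(a)$ of $n$ fresh simulations, and use the scores
$$\tilde v_j(a)=\min\{u_j(a),\ \min_bu_j(b)+\tau_j\}.$$
These are legal, since they do not depend on $y_j$ or on later decisions. The truncation leaves the true vector $v_j$ unchanged and is nonexpansive in the maximum norm. Thus $\mathrm E_k\|\tilde v_j-v_j\|_\infty\le\sqrt{K/(4n)}$. The resulting $D_k$ is within $NT\sqrt{K/n}$ of $G(s^0)-G^h(s^0)$. The final forecast is also estimated by simulation, and a polynomial value of $n$ suffices. ■

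In the episodic model, the inputs given to each learner are I.I.D. Proposition 4(c) therefore yields a bound in terms of dimension alone, although the learner it supplies need not be efficient.

**Corollary 8** *Fix $K$. Suppose that every $\mathcal C_i$ has dimension at most $d$, and that influence bounds are known for the convex hulls of these classes. In the episodic model, $\tilde O(d\sqrt{NT}/\epsilon^2)$ trajectories suffice for error $\epsilon\sigma$. For one-step shares, where influence bounds are automatic, the error is*
$$\tilde O\left(\frac dm+\sqrt{\frac{d}{m\sqrt N}}\right).$$

Under Proposition 5 with fixed $\theta<1$, Theorem 7 shows that $O(\rho\sqrt N/\epsilon^2)$ trajectories give error $\epsilon/\sqrt N$ at every horizon.

## 5 Learning the Law of Head Counts

A crowd of threshold agents can be tipped by a single person, so it need not have useful influence bounds. For noisy anonymous crowds we can dispense with such bounds and still obtain a stronger conclusion.

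**Theorem 9** *Let $N\ge2$. Suppose that all strategies in the classes $\mathcal C_i$ and $\mathcal H_i$ are anonymous and $\eta$-noisy, and that the regression learners have regret $\rho$. In both models, a polynomial-time reduction outputs a profile $h$ with the following property. The expected $\mathcal L_1$ distance between the true law of the next $T$ head-count vectors and their law under $h$, given $s^0$, is at most*
$$\frac{26}{\eta^2}\sqrt{\frac{\rho T\sqrt N}{m}} .$$

A single model therefore forecasts every bounded function of the head-count path. For example, binary threshold agents with a fixed, known noise rate form a class of size $O(N)$. Their head counts can be learned efficiently to expected $\mathcal L_1$ error $\epsilon$ from $O(T\sqrt N\log N/\epsilon^2)$ trajectories.

The proof uses two lemmas, which are proved in Appendix A. Write $\mathrm{Hel}^2(\mu,\mu')=\sum_z(\sqrt{\mu(z)}-\sqrt{\mu'(z)})^2$. The first lemma says that individual errors which cancel in the mean are damped by a factor of $N$. Similar uses of noise appear in the study of pivotal players and anonymous games [1, 7].

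**Lemma 10** *Let $p_i,q_i$ be distributions on $[K]$ with all entries at least $\eta$. Let $\mu_p,\mu_q$ be the laws of the head counts of $N\ge2$ independent draws from them. Put $U=\sum_i(p_i-q_i)$ and $\beta=1/(K\eta^2)$. Then*
$$\mathrm{Hel}^2(\mu_p,\mu_q)\le\beta\sum_a\phi(U_a/\sqrt N)+\frac{2\beta^2}{N}\sum_i\|p_i-q_i\|^2 .$$

The second is a form of the known chain rule for Hellinger distance [15, 11].

**Lemma 11** *Let $\mathbb P,\mathbb Q$ be laws of a finite sequence, and let $H_t$ be the Hellinger distance between their laws for step $t$ given the past. Then $\|\mathbb P-\mathbb Q\|_1\le13\,(\mathrm E_{\mathbb P}\sum_tH_t^2)^{1/2}$.*

**Proof of Theorem 9:** For each trajectory, choose $t\in[T]$ and $a\in[K]$ uniformly and independently. Run one round of the protocol on the $N$ decisions at time $t$, with $v_j=e_a$ and $\tau_j=1$. The round begins after $t$, $a$ and $s^{t-1}$ have been revealed. Here $I=N$ and $\sigma=\sqrt N$.

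Write $\Delta_{i,t}=c_i(s^{t-1})-h_i(s^{t-1})$ and $U_t=\sum_i\Delta_{i,t}$. The bias $D_k$ of the round is exactly the coordinate $U_{t,a}$. Averaging Lemma 6 over the choices of $t$ and $a$ gives
$$\sum_k\mathrm E\sum_{t,a}\phi(U_{t,a}/\sqrt N)\le11\rho TK\sqrt N,
\qquad
\sum_k\mathrm E\sum_{t,i}\|\Delta_{i,t}\|^2\le\rho TN .$$
By anonymity, the head counts form a Markov chain under both $c$ and $h$. Lemma 10 bounds the distances $H_t$ between the transitions of these chains. Since $K\ge2$ and $\eta\le1/2$,
$$\sum_k\mathrm E\sum_tH_t^2\le\rho T\,(11\beta K\sqrt N+2\beta^2)\le4\eta^{-4}\rho T\sqrt N .$$
Output the profile of a uniformly random round, and apply Lemma 11 and Jensen's inequality. ■

## 6 Lower Bounds

All results in this section are for the episodic model with actions $\{0,1\}$. We identify a strategy with its probability of playing $1$. The outcome $F$ is the fraction of all $NT$ decisions that equal $1$.

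Strategies depend only on $s^0$, so $I=1$ and $\sigma=1/\sqrt{NT}$. For $T=1$ these are ordinary memoryless strategies. Each bound asserts the existence of a class on which every learner of the stated kind has the stated error, for some population and some $P$.

### 6.1 The Square Root Is Optimal

**Theorem 12** *For all sufficiently large $N$ and all $1\le d\le N$, there are classes of dimension at most $d$ that force the following errors.*

*(a) For any $T$ and $d\le m\le dN/2$, error at least $d/(48m)$. In particular, if $T\le N$ and $m\le d\sqrt{NT}/2$, the error is at least $\sigma/24$.*

*(b) For $T=1$ and $m\ge d\ge\log_2N$, error $\Omega\big(\sqrt{d/(m\sqrt N\log N)}\big)$.*

*(c) For $T=1$, $d\le\sqrt N$ and $m\le d\lfloor\sqrt N/10\rfloor/2$, expected $\mathcal L_1$ error at least $0.4$ for the law of the head count. This class is anonymous and $\frac14$-noisy.*

Parts (a) and (b) show that both terms of the one-step rate in Corollary 8 are necessary, up to logarithms.

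**Proof:** For (a), label $dN$ start states by pairs $(l,g)\in[d]\times[N]$. For $g\in[N]$ and $b\in\{0,1\}^d$, let $c_{g,b}$ equal $3/4$ at those states $(l,g)$ with $b_l=1$, and $1/4$ at all other states. All points of a shattered set must have the same $g$, so this class has dimension $d$.

Let $L=\lceil2m/d\rceil$, so that $L\le\min\{N,3m/d\}$. Let $P$ be uniform on $[d]\times[L]$. Form $L$ groups of $\lfloor N/L\rfloor$ agents. Give group $g$ the strategy $c_{g,b^g}$, where the strings $b^g$ are independent and uniform. Any remaining agents use the constant $1/4$.

With probability at least $1/2$, the test state $(l,g)$ did not occur in training. In that case $b^g_l$ is independent of the data. Its two values give values of $G$ that differ by at least $1/(4L)$. The error is therefore at least $1/(16L)\ge d/(48m)$. The last assertion of (a) follows by taking $m=\lfloor d\sqrt{NT}/2\rfloor$, since fewer trajectories cannot help.

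For (c), use the same construction with only $L=\lfloor\sqrt N/10\rfloor$ groups, and identify the $dL$ pairs with distinct head counts. Each group has at least $9\sqrt N$ members. At an unseen state, the two candidate laws have means at least $4.5\sqrt N$ apart and variances at most $N/4$. By Chebyshev's inequality their $\mathcal L_1$ distance is at least $1.8$. The expected error is thus at least $\frac12\cdot0.9$.

Part (b) is proved in Appendix B. ■

### 6.2 Indirect and Direct Methods

Let $T=1$. Call a learner *separate* if it builds each model $\hat c_i$, with values in $[0,1]$, from the start states and the actions of agent $i$ alone, and then forecasts $\hat G=\frac1N\sum_i\hat c_i$. The reduction of [19] is separate. So is any bias correction that is applied one agent at a time and returns a strategy.

**Theorem 13** *If $5\ln(4m)\le d\le\min\{m,N\}$, there is a class of dimension at most $d$ on which every separate learner has error at least $\frac18\sqrt{d/m}$. In this range, error $\sigma$ requires $m\ge dN/64$.*

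**Proof:** Let $P$ be uniform on $2^d$ states, identified with $\{0,1\}^d$. Put $\chi_w(x)=(-1)^{w\cdot x}$ and $\kappa=\frac14\sqrt{d/m}$. The class consists of the $2^d$ strategies $\frac12+\kappa\chi_w$. All agents use the same uniformly random $w$.

Fix an agent $i$, and let $f=\hat c_i-\frac12$ have Fourier coefficients $\hat f(w)$. Let $\mathrm E_0$ denote expectation when this agent's actions are fair coins, and let $L_w$ be the likelihood ratio of its data under $w$. Then $\mathrm E_0L_w^2=(1+4\kappa^2)^m\le e^{d/4}$. Parseval's identity gives $\sum_w\hat f(w)^2\le1/4$. By Cauchy–Schwarz,
$$\mathrm E\hat f(w)=2^{-d}\sum_w\mathrm E_0[L_w\hat f(w)]\le\tfrac12e^{d/8}2^{-d/2}\le\tfrac12e^{-d/5}\le\kappa/2 .$$
Averaging over the agents gives
$$\mathrm E|G(x)-\hat G(x)|\ge\mathrm E\big[\chi_w(x)(G(x)-\hat G(x))\big]\ge\kappa/2 .\qquad ■$$

Call a learner *direct* if it sees only the pairs $(s^0,F)$. The next result is proved in Appendix B.

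**Theorem 14** *For $T=1$ and large $N$, there is a class of at most $N$ strategies on which a direct learner needs $\Omega(N/\log N)$ trajectories to achieve error below $\sigma/4$.*

On the same class, Theorem 7 and Proposition 4(a) achieve this accuracy in polynomial time from $O(\sqrt N\log N)$ trajectories.

## 7 Conclusions and Future Work

Under bounded influence, or for noisy anonymous crowds, the number of observations needed for aggregate forecasts grows as the square root of the population size. In the worst case, attaining this rate requires observing individuals and letting the behavior of the whole population affect the model of each one.

Three questions remain open. Our influence bounds hold uniformly over states and hypotheses, and it would be useful to require them only on average along typical trajectories. Theorem 9 has the optimal dependence on $N$, but we have not determined the best dependence on $T$ or $\eta$. Finally, our computational guarantee starts from an online regression learner, and we do not know whether an efficient I.I.D. learner would suffice.

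## References

[1] N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory*, 92, 2000.

[2] A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, and L. Yang. Model-based reinforcement learning with value-targeted regression. In *ICML*, 2020.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[4] C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart. Testing Bayesian networks. In *COLT*, 2017.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, 2018.

[7] Y. Cheng, I. Diakonikolas, and A. Stewart. Playing anonymous games using simple strategies. In *SODA*, 2017.

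[8] I. Doron-Arad, I. Mehalel, and E. Mossel. Stochastic autoregressive learning. arXiv:2608.07224, 2026.

[9] A. Farahmand, A. Barreto, and D. Nikovski. Value-aware loss function for model-based reinforcement learning. In *AISTATS*, 2017.

[10] D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. In *NeurIPS*, 2024.

[11] D. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. In *NeurIPS*, 2024.

[12] D. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 51, 2023.

[13] M. Granovetter. Threshold models of collective behavior. *American Journal of Sociology*, 83, 1978.

[14] Y. Grunfeld and Z. Griliches. Is aggregation necessarily bad? *Review of Economics and Statistics*, 42, 1960.

[15] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

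[16] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro. A theory of learning with autoregressive chain of thought. In *COLT*, 2025.

[17] M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. In *IJCAI*, 1999.

[18] M. Kearns and Y. Mansour. Efficient Nash computation in large population games with bounded influence. In *UAI*, 2002.

[19] M. Kearns and J. Wortman. Learning from collective behavior. In *COLT*, 2008.

[20] R. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 1988.

[21] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

[22] M. van der Laan and D. Rubin. Targeted maximum likelihood learning. *International Journal of Biostatistics*, 2, 2006.

## A Proofs from Sections 2 and 5

### A.1 Proof of Proposition 4

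For a distribution $q$ and a legal target $z$, we have $\|q-z\|^2\le4K$. Hence $\exp(-\|q-z\|^2/(8K))$ is concave in $q$. Weight each strategy by the exponential of $-1/(8K)$ times its past loss, and announce the weighted average. By Jensen's inequality, a round in which the learner pays $\ell$ multiplies the total weight by at most $e^{-\ell/(8K)}$. Comparing the total with the weight of one strategy proves (a).

Now round all probabilities down to multiples of $1/(Km)$. By Sauer's lemma, the rounded class has at most $\Pi(n)=(nKm+1)^{Kd}$ patterns on $n$ inputs. Two distributions with the same rounding are within $1/m$ in $\mathcal L_1$. Replacing $c$ by $c'$ changes the loss at $x$ by at most $4\|c(x)-c'(x)\|_1$. For (b), apply (a) to one representative of each pattern on $X$.

For (c), keep one representative of each pattern on the $m$ extra inputs. Fix $c$, and for each $c'$ consider the set of inputs where the roundings of $c$ and $c'$ differ. This family of sets has growth function at most $\Pi$. By [3], when $\alpha m\ge8$, the sample misses some such set of probability greater than $\alpha$ with probability at most $2\Pi(2m)2^{-\alpha m/2}$. Integrating over $\alpha$ shows that the representative $c'$ of $c$ satisfies
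$$\mathrm E\|c(x)-c'(x)\|_1=O(Kd\log(Km)/m).$$
Applying (a) to the representatives completes the proof. ■

### A.2 Proof of Lemma 10

Put $\Delta_i=p_i-q_i$ and $r_i=q_i+\theta\Delta_i$ for $\theta\in[0,1]$. Regard vectors in $\mathbb R^K$ as signed measures on $\{e_1,\dots,e_K\}$. Let $\mu=r_1*\cdots*r_N$, and let $\mu_{-i}$ and $\mu_{-il}$ be this convolution with the indicated factors omitted. For a signed measure $\omega$, write $\|\omega\|_\mu^2=\sum_z\omega(z)^2/\mu(z)$.

We first show that if $f,g\in\mathbb R^K$ each have coordinate sum zero and $i\ne l$, then
$$\|f*\mu_{-i}\|_\mu^2\le\frac{\beta\|f\|^2}{N},
\qquad
\|f*g*\mu_{-il}\|_\mu^2\le\frac{2\beta^2\|f\|^2\|g\|^2}{N(N-1)}. \tag{3}$$

Generate the actions as follows. Each agent independently joins a set $W$ with probability $K\eta$, and then plays uniformly. Otherwise it plays from the residual distribution that makes its overall law $r_i$. Let $Y$ be the vector of head counts.

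The density of $f*\mu_{-i}$ with respect to $\mu$ is the conditional expectation of $\eta^{-1}\mathbf 1[i\in W]f(y_i)$ given $Y$. Condition further on $W$ and on the head counts within $W$. This can only increase the second moment, and by symmetry it gives
$$\frac{\mathbf 1[i\in W]}{\eta|W|}\sum_{u\in W}f(y_u).$$
The second moment of this variable is $\beta\|f\|^2\,\mathrm E\big[\mathbf 1[i\in W]/|W|\big]$. The last expectation is at most $1/N$ by symmetry, which proves the first bound.

For the second bound, the same argument gives the variable
$$\frac{\mathbf 1[i,l\in W]}{\eta^2|W|(|W|-1)}\sum_{u\ne u'\in W}f(y_u)g(y_{u'}).$$
Given $W$, the sum has second moment $|W|(|W|-1)(\|f\|^2\|g\|^2+\langle f,g\rangle^2)/K^2$. By symmetry, the expectation of $\mathbf 1[i,l\in W]/(|W|(|W|-1))$ is at most $1/(N(N-1))$. This proves (3).

For $i\ne1$ we have $\mu_{-i}=\mu_{-1}+(r_1-r_i)*\mu_{-1i}$. Therefore
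$$\frac{d\mu}{d\theta}=\sum_i\Delta_i*\mu_{-i}=U*\mu_{-1}+\sum_{i\ne1}\Delta_i*(r_1-r_i)*\mu_{-1i}.$$
Using (3), the bound $\|r_1-r_i\|^2\le2$, and Cauchy–Schwarz, we get
$$\Big\|\frac{d\mu}{d\theta}\Big\|_\mu\le\sqrt{\frac\beta N}\,\|U\|+2\beta\Big(\frac1N\sum_i\|\Delta_i\|^2\Big)^{1/2}.$$
The Hellinger distance is at most half the integral of the left side over $\theta$. Hence
$$\mathrm{Hel}^2(\mu_p,\mu_q)\le\frac{\beta\|U\|^2}{2N}+\frac{2\beta^2}{N}\sum_i\|\Delta_i\|^2 .$$
This proves the lemma when every $|U_a|\le\sqrt N$. Otherwise the claimed bound is at least $\beta\ge2$, and it holds trivially. ■

### A.3 Proof of Lemma 11

Let $s=\mathrm E_{\mathbb P}\sum_tH_t^2$. We may assume that $s\le1$. Let $\mathbb Q'$ follow $\mathbb Q$ at step $t$ if $\sum_{u\le t}H_u^2\le1$, and follow $\mathbb P$ otherwise. The event that a switch occurs has $\mathbb P$-probability at most $s$, and $\mathbb Q$ and $\mathbb Q'$ can be coupled until the switch. Hence
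$$\mathrm{TV}(\mathbb P,\mathbb Q)\le2\,\mathrm{TV}(\mathbb P,\mathbb Q')+s .$$

Let $S\le1$ be the sum of $H_t^2$ over the steps before the switch. Let $A$ be the product of $1-H_t^2/2$ over the same steps, so that $A\ge1-S/2\ge1/2$. Let $L$ be the likelihood ratio of $\mathbb Q'$ to $\mathbb P$. Successive conditioning shows that $\mathrm E_{\mathbb P}[\sqrt L/A]=1$. With $H=\mathrm{Hel}(\mathbb P,\mathbb Q')$, it follows that
$$\frac{H^2}2=\mathrm E_{\mathbb P}\Big[\frac{\sqrt L}{A}(1-A)\Big]\le\mathrm E_{\mathbb P}[\sqrt L\,S]\le s+H\sqrt s .$$
The last step uses Cauchy–Schwarz, with $\mathrm E_{\mathbb P}(\sqrt L-1)^2\le H^2$ and $\mathrm E_{\mathbb P}S^2\le s$. Thus $\mathrm{TV}(\mathbb P,\mathbb Q')\le H\le(1+\sqrt3)\sqrt s$, and so $\mathrm{TV}(\mathbb P,\mathbb Q)\le6.5\sqrt s$. ■

## B Proofs from Section 6

Both remaining bounds use one random population, with $T=1$. Let $M\le N/64$ be a power of two, let $1\le r\le N$, and let $0<\kappa\le1/2$. Let $P$ be uniform on $n=rM$ states $(l,x)$, where $l\in[r]$ and $x\in\{0,1\}^{\log_2M}$.

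Draw $n$ independent uniform signs $b_{l,w}$. Each agent then independently draws uniform indices $w_1,\dots,w_r$ and uses the strategy
$$c(l,x)=\tfrac12+\kappa\,b_{l,w_l}\chi_{w_l}(x).$$
These strategies lie in a class of size $(2M)^r$.

**Lemma 15** *There are absolute constants $c_1>0$ and $n_0$ with the following property. If $n\ge n_0$ and the mutual information between $b$ and the learner's data is at most $c_1n$, then the error is at least $\kappa/(8\sqrt M)$.*

**Proof:** Put $g_b(l,x)=M^{-1/2}\sum_wb_{l,w}\chi_w(x)$. The map $b\mapsto g_b$ is orthogonal. Given $b$, the value $G(l,x)$ has mean $\frac12+\kappa g_b(l,x)/\sqrt M$ and standard deviation at most $\kappa/\sqrt N$.

For a fixed $u\in\mathbb R^n$, the function $\Phi_u(b)=\|g_b-u\|_1/n$ is convex and $n^{-1/2}$-Lipschitz. Each coordinate of $g_b$ is symmetric, with variance $1$ and fourth moment at most $3$. Hence $\mathrm E\Phi_u\ge\mathrm E\Phi_0\ge1/\sqrt3$.

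Talagrand's inequality [21] states that a convex $\lambda$-Lipschitz function of independent signs deviates from its mean by $t$ or more with probability at most $C'e^{-c't^2/\lambda^2}$, for absolute constants $C',c'>0$. Thus $\Pr[\Phi_u\le1/2]\le e^{-c_0n}$ for an absolute $c_0>0$, all $u$, and all large $n$.

Now take $u=(\hat G-\frac12)\sqrt M/\kappa$, which depends on $b$ only through the data. By Fano's inequality,
$$\Pr[\Phi_u(b)\le1/2]\le\frac{c_1n+\ln2}{c_0n}\le\frac12$$
when $c_1=c_0/4$ and $n$ is large. The error is therefore at least $\kappa/(4\sqrt M)-\kappa/\sqrt N\ge\kappa/(8\sqrt M)$. ■

**Proof of Theorem 12(b):** Take $r=\lfloor d/\log_2N\rfloor$ and $\kappa=\sqrt{r/(4m)}$. Choose $M$ between $C\sqrt N$ and $2C\sqrt N$, where $C=\sqrt{2/c_1}$. The class has dimension at most $r\log_2(2M)\le d$.

Given $b$ and the start states, the data of different agents are independent. Consider the likelihood ratio of one agent's data against fair coins. Its second moment, averaged over the start states, is
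$$\mathrm E(1+4\kappa^2Z/r)^m\le\mathrm E\,e^Z\le e^{2r/M}.$$
Here $Z\sim\mathrm{Bin}(r,1/M)$ counts the agreements between two independent draws of $(w_1,\dots,w_r)$.

By Jensen's inequality, each agent contributes relative entropy at most $2r/M$. The mutual information is thus at most $2Nr/M\le c_1n$. Lemma 15 gives error $\Omega\big(\sqrt{r/(m\sqrt N)}\big)$, as required. ■

**Proof of Theorem 14:** Take $r=1$, $\kappa=1/4$ and $N/128<M\le N/64$. The class has $2M\le N$ members. The start states are independent of $b$, and each observed outcome has $N+1$ possible values. The mutual information is therefore at most $m\ln(N+1)$. If $m\le c_1M/\ln(N+1)$, Lemma 15 gives error at least $1/(32\sqrt M)\ge1/(4\sqrt N)=\sigma/4$. ■
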